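# Online Checkpointing with Recomputation: The Price of Nearly Even Spacing

Claude

*Autonomous unpublished manuscript*

## Abstract

In online checkpointing, $k$ saved states of a growing computation must be kept close to evenly spaced, and a state can be saved only at the moment it is reached. The efficiency of an algorithm is the worst ratio between its longest gap and the ideal gap. Bar-On et al. proved that the optimal efficiency tends to $\ln 4$.

A saved state can also be moved forward, by running the computation from it. We ask for the best efficiency $q_k(\sigma)$ when $\sigma$ such extra steps are allowed, on average, per step of the computation. We prove that, uniformly for $k\ge2$ and $\sigma\ge1$,
$$q_k(\sigma)=1+\frac{25}{108\,\sigma}+O\!\left(\sigma^{-3/2}+k^{-1}\right).$$
This gives the exact leading term of $q_k(\sigma)-1$ when $\sigma\to\infty$ and $\sigma=o(k)$. The natural way of respacing checkpoints gives the constant $1/4$, while the constant $25/108$ comes from a tiling by L-trominoes.

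We also show that, as $k\to\infty$, a fixed overhead $\sigma\le1/3$ lowers the constant $\ln4$ by at least $0.509\sigma$ and at most $\sigma$. For $\sigma\ge(k-1)/2$ we determine $q_k(\sigma)$ exactly.

## 1. Introduction and Notation

To return to an earlier moment of a computation that runs only forward, one restarts it from the last state saved before that moment. If memory holds $k$ such *checkpoints*, the worst rollback costs as much as the longest gap between them. The checkpoints should therefore be evenly spaced, but an even spacing is lost as soon as the computation grows.

This problem was formulated by Ahlroth, Pottonen and Schumacher [1], who kept the longest gap within a factor $2$ of the ideal one. Bringmann et al. [3] lowered the factor to $1.59+o(1)$, and to $\ln4+o(1)$ when $k$ is a power of two. They also proved a lower bound of $2-\ln2-o(1)$. Bar-On et al. [2] closed the gap by showing that the optimal factor tends to $\ln4\approx1.386$. In all three papers, a checkpoint can move only by jumping to the present.

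A computation offers a second kind of move. In their application to collision search, Bar-On et al. contrast jumps with Floyd's cycle-finding algorithm. Its slow pointer *walks* at half speed and always sits at the midpoint, at a price of 50% more evaluations. The first arXiv version of [2], which concerns backups, names the impossibility of nudging a stored copy forward as the main obstacle. This suggests a question that we have not found in the literature: **how much walking is needed to get below $\ln4$, and how much to approach perfectly even spacing?** Pebbles that walk under a budget do appear in hash chain traversal [4], but there the chain is fixed in advance and is read in reverse order.

We measure time $T\ge1$ by the progress of the main computation. A *snapshot* consists of the positions $T_1\le\dots\le T_k$ in $[0,T]$ of the states in $k$ memory cells, together with the virtual checkpoints $T_0=0$ and $T_{k+1}=T$. An *action* at time $T$ overwrites one cell with the state at a position $y\le T$. Its *cost* is $y-x$, where $x$ is the last checkpoint not exceeding $y$ just before the action. We call $x$ the *parent* of the new checkpoint: it is copied into the cell and run forward there. Thus jumping to $y=T$ is free, and walking costs the distance walked.

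An algorithm consists of a snapshot at time $1$ and a sequence of actions, finitely many in each bounded period. Several actions may be performed, in order, at the same time. The algorithm is *$q$-efficient* if
$$T_j-T_{j-1}\le \frac{qT}{k+1}\qquad(j=1,\dots,k+1)$$
at all times, both before and after every action. Its *overhead* is $\limsup_{T\to\infty}W(T)/T$, where $W(T)$ is the total cost up to time $T$. We write $q_k(\sigma)$ for the infimum of $q$ over all $q$-efficient algorithms of overhead at most $\sigma$. The algorithms of [1, 2, 3] have $W\equiv0$. Floyd's algorithm corresponds to $k=1$, $\sigma=1/2$ and $q=1$.

A small example shows why walking helps. With checkpoints at $0,2,4,6$, freeing an interior cell creates a subinterval of length $4$. If we first walk $2$ to $3$, we can free $4$ and be left with two subintervals of length $3$. More generally, $m+1$ equal subintervals can be respaced into $m$. Doing this systematically gives, for large $k$, efficiency about $(m+1)\ln(1+1/m)$ at overhead $m(m-1)/(2m+2)$. For large $\sigma$ this is roughly $1+1/(4\sigma)$.

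Our main result shows that this is not optimal, and identifies the correct constant. Uniformly for $k\ge2$ and $\sigma\ge1$,
$$q_k(\sigma)=1+\frac{25}{108\,\sigma}+O\!\left(\sigma^{-3/2}+k^{-1}\right)\tag{1}$$
(Theorems 5 and 7). The lower bound is explicit and makes no periodicity assumption. For small overheads we prove
$$\ln4-\sigma\le\liminf_{k\to\infty}q_k(\sigma)\le\limsup_{k\to\infty}q_k(\sigma)\le\ln4-0.509\,\sigma\qquad(0\le\sigma\le1/3)$$
(Theorems 3 and 4). Thus every positive overhead beats $\ln4$, and the case $\sigma=0$ recovers the asymptotic theorem of [2]. At Floyd's overhead $\sigma=1/2$, the optimal efficiency for large $k$ lies between $1.075$ and $1.191$. We do not determine the limiting efficiency exactly for any fixed $\sigma>0$.

The constant in (1) has a geometric source. Draw position horizontally and time vertically. As time passes, the checkpoints become denser than necessary, and a cell can be freed once a unit of this surplus has been gathered in one place. Moving surplus to the right costs work, and letting it wait costs memory. Plain respacing gathers it from rectangles, but L-shaped regions are cheaper.

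The L-shape and its mean distance to the corner are known from the work of Wong and Coppersmith [8] on double-loop networks, where the tiling is a lattice tiling. Our count of staircase steps follows an idea used for coverings by translates of a triangle [6, 7], in the tradition of Fejes Tóth's moment theorem [5]. We prove all the geometric statements that we use.

Section 2 fixes some conventions and treats $\sigma\ge(k-1)/2$. Section 3 deals with small overheads. Sections 4 and 5 prove the upper and lower bounds in (1), and Section 6 lists open problems.

## 2. Basic Observations

The function $q_k(\sigma)$ is nonincreasing in $\sigma$, and for $k\ge2$ it lies between $1$ and $2$, the upper bound being that of [1]. As in [2], it is convenient to bound the subintervals by $bT$, which corresponds to efficiency $b(k+1)$. We write $\{x\}$ for the fractional part of $x$.

We describe algorithms by saying which positions they *hold*. A position that is no longer held stays in its cell until the cell is needed. At any given time, new positions are computed before old ones are released. Additional checkpoints can only shorten subintervals and reduce costs, so we have the following.

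**Property 1.** *Suppose that at most $k$ positions are held at any moment, and that at each time $T$ every $x\in[0,T]$ has a held or virtual checkpoint in $[x-bT,x]$. Then the description gives a $b(k+1)$-efficient $k$-checkpoint algorithm.*

Near Floyd's end of the trade-off, the problem is easy to solve exactly.

**Proposition 2.** *If $(k-1)/2\le\sigma\le k/2$, then $q_k(\sigma)=2-2\sigma/k$. In particular, $q_k(\sigma)=1$ if and only if $\sigma\ge k/2$.*

*Proof.* For the upper bound, let $b=(2-2\sigma/k)/(k+1)$, so that $kb\le1\le(k+1)b$, and let $0<\delta<b$. At each time $t=(1+\delta)^i$, walk checkpoint $j$ to $t(1-(k+1-j)b)$, for $j=1,\dots,k$ in order. All subintervals stay below $(b+\delta)T$. The total cost is at most the sum of the positions, which is at most $(k-bk(k+1)/2)T=\sigma T$. Now let $\delta\to0$.

For the lower bound, consider a $q$-efficient algorithm. We may assume $q<1+1/k$, so that $b=q/(k+1)<1/k$. Then $T_j$ lies in the window $[T-(k+1-j)bT,\ jbT]$. These $k$ windows are disjoint and do not contain $T$. Hence every action moves a checkpoint within its own window, and costs at least the increase in $\sum_jT_j$. Since $\sum_jT_j\ge k(1-q/2)T$, the overhead is at least $k(1-q/2)$. ∎

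## 3. Bounds for Small Overheads

### 3.1 Respacing on geometric grids

For integers $m\ge1$ put
$$\sigma_m=\frac{m(m-1)}{2(m+1)},\qquad \bar q_m=(m+1)\ln\Bigl(1+\frac1m\Bigr).$$
Let $\bar q(\sigma)$ be the piecewise linear function with vertices $(\sigma_m,\bar q_m)$. The first three vertices are $(0,\ln4)$, $(1/3,1.216\ldots)$ and $(3/4,1.150\ldots)$. The first slope is $-3\ln(32/27)=-0.5096\ldots$.

**Theorem 3.** *For every fixed $\sigma\ge0$ we have $\limsup_{k\to\infty}q_k(\sigma)\le\bar q(\sigma)$.*

*Proof.* Fix a bounded sequence of positive integers $m_0,m_1,\dots$, and let $b$ be small. Set
$$R_0=1,\qquad R_{i+1}=\Bigl(1+\frac1{m_i}\Bigr)R_i,\qquad w_i=\frac1{R_i}-\frac1{R_{i+1}}=\frac1{(m_i+1)R_i},$$
so that $\sum_i w_i=1$. Let $I=O(\log(1/b))$ be the least index with $R_I\ge1/b$, and let $G_i=\{e^{bR_in}:n\in\mathbb Z\}$. For $0\le i<I$, the algorithm holds each $y\in G_i$ from time $R_iy$ to time $R_{i+1}y^+$, where $y^+$ is the next point of $G_i$. When all $m_i$ equal $1$, this is a form of the dyadic thinning used in [2, 3].

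*Subintervals.* Suppose $T/R_{i+1}<x\le T/R_i$ with $i<I$. The last point $y\le x$ of $G_i$ is held at time $T$, and $x-y\le x\ln(x/y)\le bT$. Points $x\le T/R_I$ are within $bT$ of $0$.

*Memory.* At most $\ln(1+1/m_i)/(bR_i)+2$ points of $G_i$ are held at once. In total this is at most $b^{-1}\sum_iw_i\bar q_{m_i}+2I$.

*Work.* The points of $G_0$ are free. Put $h=bR_{i+1}$. When $y=e^{hn}\in G_{i+1}$ is computed, the last point $x\le y$ of $G_i$ is held, and $\ln(y/x)=bR_i\{n/m_i\}$. So $y$ costs at most $\frac{m_i}{m_i+1}hy\{n/m_i\}$.

By time $T$ we have computed only points $y\le z:=T/R_{i+1}$ of $G_{i+1}$. Split them, from the right, into blocks of $m_i$ consecutive points. The fractional parts in each block add up to $(m_i-1)/2$, so the total cost is at most
$$\frac{m_i}{m_i+1}\cdot\frac{m_i-1}2\cdot\frac{hz}{1-e^{-hm_i}}\le\frac{m_i-1}{2(m_i+1)}\,z(1+hm_i)=\bigl(w_i\sigma_{m_i}+O(b)\bigr)T.$$
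The overhead is therefore at most $\sum_iw_i\sigma_{m_i}+O(b\log(1/b))$. It is zero if all $m_i=1$.

*Choice of the sequence.* Given $m$ and $a\in[0,1]$, we can choose $m_i\in\{m,m+1\}$ so that the indices with $m_i=m$ have total weight $a$. To see this, regard $a$ and $1-a$ as the capacities of two bins. Before step $i$ their unused capacities add up to $1/R_i$. Either choice gives $w_i\le1/(2R_i)$, so the bin with more room can take the next weight.

Hence $\bigl(\sum w_i\sigma_{m_i},\sum w_i\bar q_{m_i}\bigr)$ can be any point $(\sigma',\bar q(\sigma'))$ of the graph. Take $\sigma'$ slightly below $\sigma$, or $\sigma'=0$ if $\sigma=0$, and put $b=(\bar q(\sigma')+\delta)/k$ with $\delta>0$. For large $k$, the algorithm uses at most $k$ cells and has overhead at most $\sigma$. Finally, let $\delta\to0$ and $\sigma'\to\sigma$. ∎

### 3.2 The gain is at most linear

**Theorem 4.** *For every fixed $0\le\sigma\le1$,*
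$$\liminf_{k\to\infty}q_k(\sigma)\ge\ln4+\sigma-2\ln(1+\sigma)\ge\ln4-\sigma.$$

*Proof.* Let $\mu=(1-\sigma)/(1+\sigma)$, and define on $[0,1]$
$$f(z)=\int_0^z\min\Bigl\{\frac1x,\frac1{1-x},1+\mu\Bigr\}dx,\qquad V=f(1)=2\ln(1+\mu)+1-\mu.$$
The claimed bound equals $V-\mu\sigma$. For $1\le u<1+\mu$, obtain $f_u$ from $f$ by replacing its graph over $[1-1/u,1/u]$ with the chord. For $u\ge1+\mu$, put $f_u=f$. This family is continuous in $u$, and $f_1(z)=Vz$. We need two facts about it.

First, $f_u'$ takes values in $[1,1+\mu]$, is symmetric about $1/2$, and is nondecreasing on $[0,1/2]$. Its integral over an interval of given length is therefore smallest when the interval starts at $0$. It follows that
$$0\le f_u(z_1+z_2)-f_u(z_1)-f_u(z_2)\le\mu z_1\qquad(z_1+z_2\le1).\tag{2}$$

Second, the rate $r(z)=z\,\partial_zf_u-u\,\partial_uf_u$ is at most $1$. Off the chord, $r=zf'(z)\le1$. On the chord, $f_u(z)=V/2+s(u)(z-1/2)$ with $s(u)\le2$, so $r$ is affine in $z$ and $r(1/2)=s(u)/2$. Differentiating $f_u(1/u)=V-\ln u$ gives $r(1/u)=1$. At the other endpoint we get $r(1-1/u)=s(u)-1\le1$.

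Now take a $q$-efficient algorithm of overhead at most $\sigma$. Put $b=q/(k+1)$, and fix $\gamma,U>1$. For a zone $Z=[t/\gamma,t]$ and a time $T\in[t,Ut]$, the $N_Z(T)$ checkpoints in the interior of $Z$ cut it into pieces. Define
$$\Phi(T)=\sum_{\text{pieces}}f_{T/t}\Bigl(\frac{\text{length}}{bT}\Bigr).$$
Then $\Phi(t)=V(1-1/\gamma)/b$ and $\Phi(Ut)\le2(1-1/\gamma)/(bU)$.

Between actions, each term decreases at rate at most $1$ with respect to $\ln T$. Regard an action as an insertion followed by a removal. By (2), a removal does not decrease $\Phi$. An insertion costs at least the length of the piece it creates to its left, so by (2) it decreases $\Phi$ by at most $\mu/(bT)$ times its cost. Writing $W_Z$ for the cost of the checkpoints computed in the interior of $Z$, we obtain
$$\int_t^{Ut}(N_Z+1)\frac{dT}T+\frac\mu b\int_t^{Ut}\frac{dW_Z}T\ \ge\ \Bigl(V-\frac2U\Bigr)\frac{1-1/\gamma}b .$$

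Sum this over $t=\gamma,\gamma^2,\dots,\gamma^J$. We have $\sum_Z N_Z\le k$ at every time, and integration by parts gives $\int_1^HdW/T\le(\sigma+o(1))\ln H$. Multiplying by $b/(J\ln\gamma)$ and letting $J\to\infty$ yields
$$q\Bigl(1+\frac{\ln U}{k\ln\gamma}\Bigr)+\mu\sigma\ \ge\ \Bigl(V-\frac2U\Bigr)\frac{1-1/\gamma}{\ln\gamma}.$$
Let $k\to\infty$, and then $U\to\infty$ and $\gamma\to1$. ∎

## 4. Asymptotically Optimal Upper Bounds

Since $(\bar q_m-1)\sigma_m\to1/4$, Theorem 3 gives the constant $1/4$ for large overheads. We improve it by sweeping over the checkpoints repeatedly and leaving a third of them in place during each sweep.

**Theorem 5.** *Uniformly for $k\ge2$ and $\sigma\ge1$,*
$$q_k(\sigma)\le1+\frac{25}{108\,\sigma}+O\!\left(\sigma^{-3/2}+k^{-1}\right).$$

### 4.1 The tromino algorithm

The algorithm TROMINO has two parameters, an integer $M\ge2$ and a real number $0<b\le M^{-2}$. Put
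$$\gamma=1+\frac1M,\qquad\tau=\frac1{bM^2}\ge1.$$
Time is divided into epochs $[\gamma^{e-1},\gamma^e]$, all of which are scaled copies of one another. We describe the copy $[1/\gamma,1]$. During this epoch, the required density of checkpoints $v(T)=1/(bT)$ falls from $\gamma/b$ to $1/b$, a drop of $M\tau$.

Divide the position axis into *columns* $[j/(3\tau),(j+1)/(3\tau))$. Let $\chi_n$ be the indicator function of the union of the columns with $j\equiv n\pmod3$. For $n=0,\dots,M$, define continuous increasing functions $F_n$ on $[0,1]$ by
$$F_n'(x)=\frac\gamma b-\tau(n-1+x)+\tau\chi_n(x),$$
with additive constants chosen below. Note that $1/b\le F_n'\le(1+2/M)/b$. The $n$-th *layout* is
$$P_n=\{x\in[0,1]:F_n(x)\in\mathbb Z\}.$$

The difference $D_n=F_n-F_{n+1}$ has derivative $\tau(1+\chi_n-\chi_{n+1})$, so it increases by exactly $1$ over any three consecutive columns. Set $F_0(0)=0$, and choose $F_{n+1}(0)$ so that $D_n$ is an integer on the columns $j\equiv n+1$. Then $\{D_n\}$ has period $1/\tau$, and over one period it behaves as follows.

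| column $j \bmod 3$ | $n+1$ | $n+2$ | $n$ |
|---|---|---|---|
| $D_n'$ | $0$ | $\tau$ | $2\tau$ |
| $\{D_n\}$ | equals $0$ | rises from $0$ to $1/3$ | rises from $1/3$ to $1$ |

In particular, the mean of $\{D_n\}$ is $\frac13\bigl(0+\frac16+\frac23\bigr)=\frac5{18}$. The three columns give up $0$, $1$ and $2$ units of surplus density, and this is the L-tromino in the name.

An epoch consists of $M$ *sweeps*. At time $T$, write $v(T)=\gamma/b-\tau(n+z)$, where $0\le n<M$ is an integer and $0\le z\le1$. We call $z$ the *front* of sweep $n$. The algorithm holds those of the following positions that do not exceed $T$:

- the points of $P_{n+1}$ in $[0,z]$;
- the points of $P_n$ in $(z,1]$;
- the last point of $P_n$ in $[0,z]$, if there is one.

A listed position is stored for free when the present reaches it. When the front reaches a point $y\le T$ of $P_{n+1}$, that point is computed from the last point of $P_n\cup\{0\}$ not exceeding it.

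At time $1$ the algorithm holds $P_M$, while the next epoch must start from $\gamma P_0\cap[0,1]$. We pass from one to the other by an additional sweep of the same form, performed entirely at time $1$. We call it the *reset*.

### 4.2 Analyzing the tromino algorithm

**Proposition 6.** *There is an absolute constant $C$ such that TROMINO keeps all subintervals at most $bT$, holds at most*
$$\frac1b\Bigl(1+\frac5{6M^2}+\frac1{M^3}\Bigr)+C$$
*positions, and has overhead at most $\frac5{18}M^2\bigl(1+C/M+CbM^2\bigr)$.*

*Proof. Subintervals.* During sweep $n$ we have $F_{n+1}'\ge v(T)$ on $[0,z]$, and $F_n'\ge v(T)$ on all of $[0,1]$. For $x\le T$, take the last point not exceeding $x$ in $P_{n+1}\cup\{0\}$ if $x\le z$, and in $P_n\cup\{0\}$ otherwise. This point is available, and it is within $1/v(T)=bT$ of $x$.

*Memory.* Let $g$ equal $F_{n+1}'$ on $[0,z]$ and $F_n'$ on $(z,1]$. Then
$$g(x)-v(T)=\begin{cases}\tau(z-x)+\tau\chi_{n+1}(x),&x\le z,\\ \tau(1+z-x)+\tau\chi_n(x),&x>z.\end{cases}$$
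This function is nonnegative, and its integral over $[0,1]$ is $\tau/2+\tau/3+O(1)$ for every $z$. The number of held positions is therefore at most
$$\int_0^Tg+O(1)\le Tv(T)+\tfrac56\tau+O(1)=\frac1b+\tfrac56\tau+O(1).$$

*The reset.* The old and new layouts are the sets where $F_M(x)$ and $F_0(x/\gamma)$ are integers. The derivatives of these functions are
$$\frac1b+\tau(1-x)+\tau\chi_M(x)\qquad\text{and}\qquad\frac1b+\frac\tau\gamma\Bigl(1-\frac x\gamma\Bigr)+\frac\tau\gamma\chi_0(x/\gamma).$$
Both are at least $1/b$, so the subintervals remain at most $b$. Since $1-x/\gamma\le1-x+1/M$, the same count as above bounds the memory by $1/b+(5/6+1/M)\tau+O(1)$, as claimed. The reset costs at most $1$, because the parent of each new point is no earlier than the previous new point.

*Work.* For $y\in P_{n+1}$ we have $\{F_n(y)\}=\{D_n(y)\}$. As $F_n'\ge1/b$, computing $y$ costs at most $b\{D_n(y)\}$.

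The points of $P_{n+1}$ are at least $\Delta=b/(1+2/M)$ apart, and $\{D_n\}$ is nondecreasing on each period shown in the table. For every point $y$ of such a period except the last, $\{D_n(y)\}$ is at most the mean of $\{D_n\}$ over $[y,y+\Delta)$. These intervals are disjoint and lie inside the period. Hence one period costs at most $b\bigl(1+\frac5{18\tau\Delta}\bigr)$. At most $\tau+2$ periods meet $[0,1]$, so a sweep costs at most
$$\Bigl(1+\frac2\tau\Bigr)\Bigl(\frac1{M^2}+\frac5{18}\Bigl(1+\frac2M\Bigr)\Bigr)=\frac5{18}+O\Bigl(\frac1M+\frac1\tau\Bigr).$$

Including the reset, the epoch ending at $\gamma^e$ costs at most $A\gamma^e$, where $A=\frac5{18}M\bigl(1+O(1/M+1/\tau)\bigr)$. For $T$ in that epoch, $W(T)\le A\gamma^{e+1}/(\gamma-1)\le A\gamma^2MT$. This is the stated bound on the overhead. ∎

*Proof of Theorem 5.* Let $C'$ be a large constant, and suppose first that $C'\le\sigma\le k/C'$. Choose the largest $M$ with
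$$\tfrac5{18}M^2\bigl(1+C/M+4CM^2/k\bigr)\le\sigma,$$
and set $b=\bigl(1+\frac5{6M^2}+\frac1{M^3}\bigr)/(k-C)$. For large $C'$ we have $M\ge2$ and $b\le4/k\le M^{-2}$. By Proposition 6, the algorithm uses at most $k$ cells and has overhead at most $\sigma$.

The maximality of $M$ gives $\frac5{18}M^2=\sigma\bigl(1-O(\sigma^{-1/2}+\sigma/k)\bigr)$. Therefore
$$b(k+1)=1+\frac5{6M^2}+O(M^{-3}+k^{-1})=1+\frac56\cdot\frac5{18\sigma}+O(\sigma^{-3/2}+k^{-1}).$$
If $\sigma<C'$ or $k<C'^2$, the theorem follows from $q_k(\sigma)\le2$. In the remaining case $\sigma>k/C'$, we have $q_k(\sigma)\le q_k(k/C')=1+O(1/k)$. ∎

## 5. Asymptotically Optimal Lower Bounds

**Theorem 7.** *For all $k\ge1$ and $\sigma\ge0$,*
$$q_k(\sigma)\ge\frac{k+1}{k+2}\Bigl(1+\frac{25}{108(\sigma+7)}\Bigr).$$

Together with Theorem 5, this proves (1). We first turn an algorithm into positive and negative unit masses in the plane. We then remove the negative masses, which come from copying checkpoints. Finally, we assign to each remaining mass a staircase, and show that these staircases have essentially at most two steps on average.

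Throughout this section, fix a $q$-efficient $k$-checkpoint algorithm of overhead at most $\sigma$, and write
$$b=\frac q{k+1},\qquad c=1+b,\qquad\varepsilon=(k+2)b-1=q-1+b,\qquad\sigma'=\sigma+q+2c.$$
The theorem states that $\varepsilon\ge25/(108(\sigma+7))$, so we may assume $\varepsilon<1/30$. Since $q\ge1$, we have $0<b\le\varepsilon$, and hence $\sigma'\le\sigma+3.1$.

### 5.1 From algorithms to measures

Order the $(\xi,T)$-plane coordinatewise. A *down-set* is a Borel set that contains, with each of its points, all smaller points. A finitely supported signed measure $\alpha$ is *above* a finite positive measure $\nu$ if the two have the same total mass and
$$\alpha(L)\le\nu(L)\quad\text{for every down-set }L.$$
It suffices to check this for finite unions of closed lower-left quadrants, since $L$ can be replaced by the union of the quadrants at the atoms it contains.

Choose a horizon $H>1$ for which $N=\frac cb(1+\ln H)$ is an integer. We will let $H\to\infty$ through such values, with everything else fixed. Let
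$$\Omega=\{(\xi,T):1\le T\le H,\ 0\le\xi\le cT\}.$$
Let $\nu_0$ be the measure $d\xi\,dT/(bT^2)$ on $\Omega$. Let $\nu$ be the sum of $\nu_0$ and the measure $d\xi/(bH)$ on the top side of $\Omega$. Then $\nu$ has mass $N$, of which $c/b$ lies on the top side, and
$$\int T\,d\nu=\frac cb(2H-1).$$

**Lemma 8.** *There is an integer combination $\alpha$ of point masses in $\Omega$ that is above $\nu$ and satisfies*
$$\int T\,d(\alpha-\nu)\le\frac{\varepsilon H}b,\qquad\int\xi\,d(\alpha-\nu)\le(\sigma'+o(1))H.\tag{3}$$

*Proof.* Draw a checkpoint with position $x$ at time $T$ as the point $(x+bT,T)$. Give each checkpoint that exists before time $H$ a path, as follows. If it is computed at time $t$, its path starts at the point of its parent, runs horizontally to its own point, and then follows it until it is overwritten or time $H$ is reached. The paths of the $k+2$ initial checkpoints, including the two virtual ones, start at $(0,1)$ and likewise begin with a horizontal segment.

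All paths lie in $\Omega$, and along each of them $\xi$, $T$ and $\xi-bT$ are nondecreasing. Their total vertical extent is $(k+2)(H-1)$. Their total horizontal extent is at most $W(H)+qH+cH+O(1)$.

Let $\Gamma$ be the increasing curve formed by the bottom and right sides of $\Omega$, and let $\kappa$ be the measure $d\xi/(bT)$ on $\Gamma$. Integrating vertically shows that $\kappa$ and $\nu$ have the same projection to the $\xi$-axis. Also $\int T\,d\kappa=cH/b$.

Let $L$ be a finite union of closed lower-left quadrants, and let $h(\xi)=\max\{T:(\xi,T)\in L\}$. Integrating vertically once more gives
$$\kappa(L)-\nu(L)=\int_A\frac{d\xi}{b\,h(\xi)},\qquad A=\{\xi:(\xi,h(\xi))\in\Omega,\ h(\xi)<H\}.\tag{4}$$

We claim that the number of paths that start in $L$ and end outside it is at least (4). To such a path, with last point $(\xi^*,T^*)$ in $L$, assign the interval $[\xi^*-bT^*,\xi^*]$. On this interval $h\ge T^*$, so it contributes at most $1$ to (4). It remains to show that these intervals cover almost all of $A$.

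Take $\xi\in A$ and put $T=h(\xi)$. Except for at most one value of $\xi$, we have $\xi<cT$. Let $x$ be the last checkpoint not exceeding $\xi$ after all actions at time $T$. Then $x\le\xi<x+bT$, by efficiency if $x<T$, and because $\xi<cT$ if $x=T$.

Following the paths of the ancestors of this checkpoint, we obtain an increasing curve that starts at $(0,1)$, passes through $p=(x+bT,T)$, and continues for a positive time. It reaches abscissa $\xi$ at height at most $T$, hence inside $L$. All its points after $p$ lie outside $L$. Its last point $(\xi^*,T^*)$ in $L$ therefore satisfies
$$\xi^*\ge\xi\qquad\text{and}\qquad\xi^*-bT^*\le x\le\xi.$$
The path that the curve follows just after this point leaves $L$ there, and the interval assigned to that path contains $\xi$. This proves the claim.

Cut $\Gamma$ into $N$ arcs of $\kappa$-mass $1$, and obtain $\hat\kappa$ by moving the mass of each arc to its last point. Then $\hat\kappa(L)\le\kappa(L)$. The move increases $\int T\,d\kappa$ by at most $H-1$, and $\int\xi\,d\kappa$ by at most $cH$. Define
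$$\alpha=\hat\kappa+\sum_{\text{paths}}(\delta_{\text{end}}-\delta_{\text{start}}).$$
By the claim, $\alpha(L)\le\kappa(L)-(\kappa(L)-\nu(L))=\nu(L)$, so $\alpha$ is above $\nu$. Moreover,
$$\int T\,d(\alpha-\nu)\le\Bigl(k+2+1-\frac cb\Bigr)(H-1)\le\frac{\varepsilon H}b,$$
$$\int\xi\,d(\alpha-\nu)\le W(H)+(q+2c)H+O(1).$$
These give (3). ∎

### 5.2 Removing the negative masses

**Lemma 9.** *In Lemma 8 one can take $\alpha=\sum_{i=1}^N\delta_{p_i}$ with all $p_i\in\Omega$.*

*Proof.* We remove negative mass one unit at a time. Let $a$ be a negative atom, and let $U=\{p:p\ge a\}$. The complement of $U$ is a down-set, so $\alpha(U)\ge\nu(U)\ge0$. Thus $U$ contains a positive atom.

Let $u_1,\dots,u_r$ be the minimal positive atoms in $U$, listed by increasing $\xi$ and hence by decreasing $T$. Write $\vee$ for the coordinatewise maximum, under which $\Omega$ is closed. Put
$$\alpha'=\alpha+\delta_a-\sum_{j=1}^r\delta_{u_j}+\sum_{j=1}^{r-1}\delta_{u_j\vee u_{j+1}}.$$
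The total mass is unchanged, and the negative mass drops by one. The integral of $\xi$ changes by $\xi(a)-\xi(u_1)\le0$, and the integral of $T$ changes by $T(a)-T(u_r)\le0$. So (3) is preserved.

To see that $\alpha'$ is above $\nu$, let $L$ be a down-set.

- If $a\notin L$, then $\alpha'(L)=\alpha(L)$.
- If $L$ contains exactly $\ell\ge1$ of the points $u_j$, then it contains at most $\ell-1$ of the points $u_j\vee u_{j+1}$. Hence $\alpha'(L)\le\alpha(L)$.
- Otherwise, $L\cap U$ contains $a$ and no positive atom. Since $L\setminus U$ is a down-set, $\alpha'(L)=\alpha(L)+1\le\alpha(L\setminus U)\le\nu(L)$. ∎

### 5.3 Staircases

The next lemma measures how well a staircase with $r$ steps can approximate a triangle. For $r=2$, equality is attained by an L-tromino made of squares of side $2/5$.

**Lemma 10.** *Let $E=\{(y,t):0\le y\le Y,\ 0\le t\le d(y)\}$, where $Y\le1$ and $d\ge0$. Suppose that $[0,Y]$ splits into at most $r$ intervals, on the interior of each of which $d$ is nondecreasing. Then*
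$$\iint_E(1-y-t)\,dt\,dy\le\frac16\Bigl(1-\frac1{(2r+1)^2}\Bigr).$$

*Proof.* The inner integral equals $\frac12(1-y)^2-\frac12(y+d(y)-1)^2$. On one of the intervals, of length $\ell_j$, the function $y+d(y)-1$ increases at rate at least $1$. Its absolute value there is at least $|y-y_0|$ for some $y_0$, so its square has integral at least $\ell_j^3/12$. The double integral is therefore at most
$$\frac16\Bigl(1-(1-Y)^3-2\sum_j(\ell_j/2)^3\Bigr).$$
The subtracted terms are the cubes of at most $2r+1$ nonnegative numbers with sum $1$. By convexity, they add up to at least $(2r+1)^{-2}$. ∎

**Proposition 11.** *For all $\lambda,\mu>0$,*
$$\frac{c\lambda}{1+\lambda}\le\varepsilon+b\mu\sigma'+\frac{4\lambda^3(1+9\lambda/8)(c+\varepsilon)}{25\,b\mu}.$$

*Proof.* Take the points $p_i=(\xi_i,T_i)$ of Lemma 9; in this proof $T_i$ denotes the height of $p_i$. Let $\varphi(\xi,T)=T+\mu\xi$, and order the points by increasing $\varphi$. Let $L_i$ be the union of the closed lower-left quadrants at $p_1,\dots,p_i$, with $L_0=\emptyset$, and let $C_i=L_i\setminus L_{i-1}$.

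Since $\alpha$ is above $\nu$, we have $\nu(L_i)\ge i$. In particular, the sets $C_i$ carry all of $\nu$. Summation by parts gives $\sum_i\nu(C_i)\varphi(p_i)\le\sum_i\varphi(p_i)$. As $\varphi\le\varphi(p_i)$ on $C_i$ and $\nu_0\le\nu$, we get from (3)
$$\sum_i\int_{C_i}(\varphi(p_i)-\varphi)\,d\nu_0\le\Bigl(\frac\varepsilon b+\mu\sigma'+o(1)\Bigr)H.\tag{5}$$

Call $i$ *low* if $T_i<H$. The set $\{T<H\}$ is a down-set of $\nu$-mass $N-c/b$, so at least $c/b$ indices are not low. Using (3) again,
$$S:=\sum_{i\text{ low}}T_i\le\frac cb(2H-1)+\frac{\varepsilon H}b-\frac cbH\le\frac{(c+\varepsilon)H}b.\tag{6}$$

*Reduction to staircases.* On $C_i$ use the nonnegative coordinates
$$y=\frac{\mu(\xi_i-\xi)}{\lambda T_i},\qquad t=\frac{(1+\lambda)(T_i-T)}{\lambda T_i},$$
and put
$$g_i=\lambda T-(\varphi(p_i)-\varphi)=\lambda T_i(1-y-t).$$
For low $i$, let $E_i$ be the part of $C_i\cap\Omega$ where $y\le1$ and $t\le1$. For the other indices, let $E_i=\emptyset$. On $C_i\cap\Omega$ we then have
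$$\lambda T\cdot\mathbf 1_{T\le H/(1+\lambda)}\le(\varphi(p_i)-\varphi)+g_i\mathbf 1_{E_i}.\tag{7}$$
Indeed, on $E_i$ the right side equals $\lambda T$. If $y>1$ or $t>1$, then $g_i<0$, which gives (7). If $T_i=H$ and $T\le H/(1+\lambda)$, then $T_i-T\ge\lambda T$. In all remaining cases the left side is zero and the right side is nonnegative.

Integrating (7) and using (5), we obtain
$$\frac{c\lambda}b\Bigl(\frac H{1+\lambda}-1\Bigr)\le\Bigl(\frac\varepsilon b+\mu\sigma'+o(1)\Bigr)H+\sum_{i\text{ low}}\int_{E_i}g_i\,d\nu_0.\tag{8}$$

*Counting steps.* Let $h_{i-1}$ be the height function of $L_{i-1}$. If $E_i$ is nonempty, its projection to the $\xi$-axis is an interval ending at $\xi_i$. Over a point $\xi$ of this interval, $E_i$ extends from height $T_i$ down to
$$\max\Bigl\{h_{i-1}(\xi),\ \frac{T_i}{1+\lambda},\ 1,\ \frac\xi c\Bigr\}.$$
As $\xi$ decreases, the depth of $E_i$ is nondecreasing except at jumps of $h_{i-1}$. A jump that affects the depth inside the interval comes from a maximal point $p_j$ of $L_{i-1}$ with
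$$\xi_j<\xi_i\qquad\text{and}\qquad \frac{T_i}{1+\lambda}<T_j<T_i.$$
Let $r_i-1$ be the number of such points. Then $E_i$, in the coordinates $(y,t)$ and up to a null set, satisfies the hypothesis of Lemma 10 with $r=r_i$.

Each such $p_j$ is low, and it is no longer maximal once $p_i$ has been added. It is therefore counted for at most one $i$. Hence $\sum_{i\text{ low}}(r_i-1)T_i\le(1+\lambda)S$, that is,
$$\sum_{i\text{ low}}(r_i-2)T_i\le\lambda S.\tag{9}$$

*Summing over the staircases.* Changing coordinates gives
$$\int_{E_i}g_i\,d\nu_0=\frac{\lambda^3T_i}{b\mu(1+\lambda)}\iint_{E_i}(1-y-t)\Bigl(\frac{T_i}T\Bigr)^2dt\,dy.$$
On $E_i$ we have $1\le(T_i/T)^2\le(1+\lambda)^2$. The positive part of $1-y-t$ has integral $1/6$ over the quadrant $y,t\ge0$. By Lemma 10, the double integral is thus at most $\frac16\bigl((1+\lambda)^2-(2r_i+1)^{-2}\bigr)$.

By convexity, $(2r+1)^{-2}\ge\frac1{25}-\frac4{125}(r-2)$. Together with (9), this yields
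$$\sum_{i\text{ low}}\int_{E_i}g_i\,d\nu_0\le\frac{\lambda^3S}{6b\mu(1+\lambda)}\Bigl(\frac{24}{25}+2\lambda+\lambda^2+\frac{4\lambda}{125}\Bigr)\le\frac{4\lambda^3(1+9\lambda/8)}{25\,b\mu}\,S.$$
Insert this and (6) into (8), multiply by $b/H$, and let $H\to\infty$. ∎

*Proof of Theorem 7.* Minimize the right side of Proposition 11 over $\mu$, and divide by $c\ge1$. Since $(c+\varepsilon)/c^2\le1+\varepsilon$, we get
$$\frac\lambda{1+\lambda}-\varepsilon\le\frac45\sqrt{\lambda^3(1+9\lambda/8)(1+\varepsilon)\,\sigma'}.$$
Take $\lambda=3\varepsilon/(1-3\varepsilon)$, so that the left side is $2\varepsilon$. Squaring and rearranging gives
$$\varepsilon\sigma'\ge\frac{25}{108}\cdot\frac{(1-3\varepsilon)^4}{(1+3\varepsilon/8)(1+\varepsilon)}\ge\frac{25}{108}(1-14\varepsilon).$$
Therefore
$$\frac{25}{108}\le\varepsilon\Bigl(\sigma'+\frac{350}{108}\Bigr)\le\varepsilon(\sigma+7).$$
Since $q=(1+\varepsilon)(k+1)/(k+2)$, the theorem follows. ∎

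## 6. Concluding Remarks and Open Problems

The constant $\ln4$ is one endpoint of a trade-off between recomputation and even spacing. When $\varepsilon\to0$ and $k\varepsilon\to\infty$, equation (1) shows that the overhead needed for efficiency $1+\varepsilon$ is $(25/108+o(1))/\varepsilon$. Efficiency $1$ is approached exactly when the overhead is at least $k/2$.

Several questions remain open. We do not know the limiting efficiency for any fixed $\sigma>0$. Even its initial rate of decrease is only located between $0.509$ and $1$. Equation (1) also does not give the leading term of $q_k(\sigma)-1$ when $\sigma$ is a constant fraction of $k$ below $1/2$. Our overhead is amortized, and the resets in TROMINO perform their work in bursts, so one may ask whether a background processor of fixed speed $\sigma$ attains the same constant. Finally, Section 5 relies on checkpoints being computed only in the forward direction. It would be interesting to find the corresponding constant for computations that can also be run backward.

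## References

[1] L. Ahlroth, O. Pottonen and A. Schumacher. Approximately uniform online checkpointing with bounded memory. *Algorithmica* 67(2):234–246, 2013.

[2] A. Bar-On, I. Dinur, O. Dunkelman, R. Hod, N. Keller, E. Ronen and A. Shamir. Tight bounds on online checkpointing algorithms. *ACM Transactions on Algorithms* 16(3), 2020. arXiv:1704.02659; the first version is titled *Optimal Backup Strategies Against Cyber Attacks*.

[3] K. Bringmann, B. Doerr, A. Neumann and J. Sliacan. Online checkpointing with improved worst-case guarantees. *INFORMS Journal on Computing* 27(3), 2015. arXiv:1302.4216.

[4] D. Coppersmith and M. Jakobsson. Almost optimal hash sequence traversal. In *Financial Cryptography*, 2002.

[5] L. Fejes Tóth. *Lagerungen in der Ebene, auf der Kugel und im Raum*. Springer, 1953.

[6] J. Januszewski. Covering the plane with translates of a triangle. *Discrete & Computational Geometry* 43, 2010.

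[7] K. Sriamorn and F. Xue. On the covering densities of quarter-convex disks. *Discrete & Computational Geometry* 54, 2015.

[8] C. K. Wong and D. Coppersmith. A combinatorial problem related to multimodule memory organizations. *Journal of the ACM* 21(3):392–402, 1974.
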